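# U-MONOTONE DIFFERENTIAL INCLUSIONS ON NONCONVEX SETS: TRAJECTORIES OF INFINITE LENGTH WITHOUT EUCLIDEAN PLANES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $-F$ be $U$-monotone, in the sense of Aubin, on a closed subset of $\mathbb R^n$, where $U(x,y)=\|x-y\|^2$ for some norm. We ask whether a stationary point of $F$ forces the trajectories to have finite length. The rotations of a Euclidean plane are an evident obstruction, and we show that there are others. For every $n\ge3$ we construct a differentiable, strictly convex norm with no Euclidean plane for which a periodic trajectory coexists with a stationary point. For $n\ge 6$ we obtain convergent trajectories of infinite length. Neither is possible for $n=2$.

The exact obstruction is a bounded helix. When the norm admits none, the length of every arc of every trajectory defined on $[0,\infty[$ is at most a constant times its chord. For the $\ell_p$ norm, this is the case if and only if $p\notin\{2,4,\dots,2n-2\}$.

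AMS Subject Classification: 34A60, 34D20, 47H06, 47H20, 52A21

Key Words: U-monotone maps, Liapunov functions, finite length, helices, Euclidean planes

## SIGNIFICANCE AND EXPLANATION

Consider a dynamical system in which the distance between two solutions never increases. If distance is Euclidean, the system may turn forever around an equilibrium. One would expect this to be impossible when no central plane section of the unit ball is an ellipse.

The expectation fails when the state is confined to a nonconvex set. We construct such a norm on $\mathbb R^3$ for which a curve shaped like the seam of a tennis ball slides along itself without any change of distances. We then prove that sliding curves are the only obstruction. If the norm has none, the distance travelled by a solution is bounded in advance by a multiple of its initial distance to equilibrium.

## Introduction

Let $F$ be a set-valued map from a closed subset $K\subset\mathbb R^n$ to $\mathbb R^n$. Aubin [1] proved that $F$ has a stationary point as soon as some lower semicontinuous function $V:K\to[0,\infty[$ satisfies

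$$\forall x\in K,\quad \exists v\in F(x)\ \text{ such that }\ D_+V(x)(v)+\|v\|\le0, \tag{1}$$

where $D_+V$ is the upper contingent derivative. Such a Liapunov function measures the length that remains to be travelled.

In Section 11 of that paper, Aubin raises the converse question. He answers it in one case, with a theorem of Moreau [1]: $V$ exists if $-F$ is monotone for the Euclidean norm and the set of stationary points has an interior point. Section 17 introduces the wider class of $U$-monotone maps, for instance with $U_p(x,y)=\sum|x_i-y_i|^p$, on closed sets that need not be convex. Theorem 17.2 shows that strict $U$-monotonicity makes the trajectories converge to the stationary point. We shall study for which norms Moreau's interior point can be dispensed with, and convergence can be improved to finite length.

A *Euclidean plane* is a two-dimensional subspace on which the square of the norm is a quadratic form. Earlier work points to these planes as the source of all oscillation. Lemmens and van Gaans [1] consider a finite-dimensional strictly convex space with no 1-complemented Euclidean plane. They prove that the bounded orbits of a nonexpansive map of the whole space converge to finite cycles. Duvall and Sontag [1] consider $C^1$ vector fields on $\mathbb R^n$ that are nonexpansive for a strictly convex norm. They show that the motion on limit sets is by linear isometries, so that a periodic trajectory produces a Euclidean plane. They also prove convergence of bounded trajectories in non-Euclidean planes, and for analytic fields with polyhedral norms. The results for strictly convex norms rely on the convexity of the domain, and none of these results estimates length.

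We shall construct two examples, in strictly convex norms that are arbitrarily close to the Euclidean norm and have **no Euclidean plane**.

The first one (Theorem 3.1) exists for every $n\ge3$. For small $b>0$, the classical spherical curve

$$y(t)=\big(e^{it}-be^{-3it},\ 2\sqrt b\,\cos2t\big)\in\mathbb C\times\mathbb R \tag{2}$$

satisfies, in a suitable norm of this kind,

$$\forall t,h,\qquad \|y(t+h)-y(t)\|=2\,\big|\sin\tfrac h2+b\sin\tfrac{3h}2\big| . \tag{3}$$

It is a periodic trajectory of a $U$-monotone system that also has a stationary point. The second one (Theorem 4.1) exists for $n\ge6$. It is a polynomial field on a topological disc which satisfies the assumptions of Aubin's Theorem 17.2, and all its nonconstant trajectories converge with infinite length. In both examples, (1) has no solution $V$.

We then identify the right criterion. Call a nonconstant bounded Lipschitz curve a *bounded helix* when the distance between two of its points depends only on the difference of the parameters. If the norm admits no bounded helix, we prove (Theorem 6.1) that every trajectory on $[0,\infty[$ satisfies

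$$\int_s^t\|x'(\tau)\|\,d\tau\le C\,\|x(t)-x(s)\|, \tag{4}$$

where $C$ depends only on the norm. No regularity of $F$ or $K$ is needed. Under Aubin's standing assumptions on $F$, a stationary point then yields a solution of (1).

Finally, we show that a bounded helix does force a Euclidean plane in dimension two, so that the dimension three in the first example is the least possible. The same holds for norms defined by a polynomial and for all the $\ell_p$ norms. For the functions $U_p$ on $\mathbb R^n$, Aubin's question thus has a positive answer, under the same standing assumptions, exactly when

$$p\notin\{2,4,\dots,2n-2\}. \tag{5}$$

Bounds of type (4) are known for steepest descent curves of quasiconvex functions (Manselli and Pucci [1]), and for self-contracted curves in any finite-dimensional norm (Stepanov and Teplitskaya [1], Zolotov [1]). Our trajectories need not be self-contracted. We shall show that they are nearly so when observed at suitable times. We then use Zolotov's weighted sums, which Durand-Cartagena and Tyson [1] extended to nearly self-contracted curves.

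Two limitations should be mentioned. The constant $C$ comes from a compactness argument and is not explicit. We do not know whether an example of the second kind exists in dimensions three to five.

## OUTLINE

1. Dissipative maps, nonexpansive curves and helices.
2. Removal of Euclidean planes.
3. A periodic trajectory in dimension three.
4. Convergent trajectories of infinite length.
5. Decay of the velocity in the absence of helices.
6. Finite length and existence of Liapunov functions.
7. The two-dimensional case.
8. Polyhedral norms, polynomial norms and the functions $U_p$.

## 1. Dissipative maps, nonexpansive curves and helices.

Let $X$ be $\mathbb R^n$ with a norm $\|\cdot\|$. The Euclidean norm is denoted by $|\cdot|$. We set $U(x,y)=\|x-y\|^2$ and

$$U'(x,y)(w)=\lim_{h\to0+}\frac{\|x-y+hw\|^2-\|x-y\|^2}{h}.$$

A *trajectory* of a set-valued map $F$, defined on a closed set $K$, is a locally absolutely continuous function $x:[0,\infty[\to K$ with $x'(t)\in F(x(t))$ almost everywhere. A point $x_*$ is *stationary* if $0\in F(x_*)$.

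**Definition 1**

We say that $F$ is *dissipative* when $-F$ is $U$-monotone, that is, when

$$\forall x,y\in K,\ \forall u\in F(x),\ \forall v\in F(y),\qquad U'(x,y)(u-v)\le0. \tag{1}$$

It is *strictly dissipative* if the inequality is strict for $x\ne y$. It is *admissible* if it is bounded and upper semicontinuous, has compact convex values, and $F(x)$ meets the contingent cone $D_K(x)$ for every $x\in K$. ∎

For $x\ne y$, condition (1) is unchanged when the square of the norm is replaced by another positive power. An admissible map has a trajectory from every point of $K$ (Aubin [1], Theorem 15.1).

**Definition 2**

A *length function* for $F$ is a lower semicontinuous $V:K\to[0,\infty[$ such that, for every $x\in K$, some $v\in F(x)$ satisfies $D_+V(x)(v)+\|v\|\le0$. Here $V=+\infty$ outside $K$ and

$$D_+V(x)(v)=\liminf_{h\to0+,\ w\to v}\frac{V(x+hw)-V(x)}h .\qquad ∎$$

**Definition 3**

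A locally absolutely continuous $x:[0,\infty[\to X$ is a *nonexpansive curve* if

$$\forall s,t,\ \forall h\ge0,\qquad \|x(t+h)-x(s+h)\|\le\|x(t)-x(s)\|. \tag{2}$$

A *bounded helix* is a nonconstant, bounded, Lipschitz function $y:\mathbb R\to X$ such that $\|y(t)-y(s)\|=\varphi(t-s)$ for some function $\varphi$, called its *profile*. ∎

In Hilbert space, these notions were studied by Djafari Rouhani [1] and by von Neumann and Schoenberg [1], respectively.

Wherever a bounded helix is differentiable, its speed equals $\lim_{h\to0+}\varphi(h)/h$, which is a positive constant. So its length is infinite. It has no limit when $t\to\infty$, since otherwise $\varphi$ would vanish.

**Proposition 1**

The distance between two trajectories of a dissipative map is nonincreasing. The trajectories of dissipative maps, with empty values allowed, are exactly the nonexpansive curves. ∎

**Proof.** If $x$ and $y$ are trajectories, the derivative of $\|x-y\|^2$ is almost everywhere $U'(x,y)(x'-y')\le0$. Taking for $y$ a translate of $x$ gives (2).

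Conversely, let $x$ be a nonexpansive curve. Let $F(z)$ be the set of derivatives $x'(t)$ at the times of differentiability $t$ with $x(t)=z$. Differentiating (2) at $h=0$ gives (1). ∎

**Proposition 2**

Let $F$ be admissible and dissipative. Let $V_F(x_0)$ be the length of the trajectory issued from $x_0$.

a) If $V_F$ is finite on $K$, it is a length function.

b) If $F$ is single-valued, every length function satisfies $V\ge V_F$. ∎

**Proof.** The trajectory is unique by Proposition 1. Statement a) is Theorem 18.2 of Aubin [1] with $W(x,v)=\|v\|$.

For b), the epigraph of $V$ is closed. By Definition 2, the bounded continuous field $(x,r)\mapsto(F(x),-\|F(x)\|)$ belongs to its contingent cone at every point. By the theorem of Nagumo [1], this field has a trajectory issued from $(x_0,V(x_0))$ that remains in the epigraph. Hence $V(x_0)-\int_0^t\|x'\|\ge V(x(t))\ge0$ for all $t$. ∎

## 2. Removal of Euclidean planes.

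We shall define norms through their squares. Let $Q$ be even and positively homogeneous of degree two. Assume that $Q-|\cdot|^2$ has an $\varepsilon$-Lipschitz gradient, with $\varepsilon<2$. Then $Q$ is strictly convex, and $\sqrt Q$ is a strictly convex norm, differentiable outside the origin. We call such a norm *$\varepsilon$-round*.

Let $S$ be the Euclidean unit sphere, and let $\mathcal E$ be a closed subspace of $C^\infty(S)$ made of even functions. Set $m=2n+4$. A plane is *free* if it contains points $e_1,\dots,e_m\in S$ for which there exist $f_1,\dots,f_m\in\mathcal E$ with $f_j=\delta_{jl}$ on a neighborhood of $e_l$.

For instance, suppose that $\mathcal E$ contains all the even smooth functions that vanish on a closed symmetric cone $Z$. Then every plane not contained in $Z$ is free.

**Lemma 1**

Let $Q_0$ be locally Lipschitz, even and positively homogeneous of degree two. Set
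$$Q_f(x)=Q_0(x)+|x|^2f(x/|x|).$$
The functions $f$ such that $Q_f$ is a quadratic form on no free plane are dense in $\mathcal E$. ∎

**Proof.** Write a free plane as the range of an injective linear map $A_0:\mathbb R^2\to\mathbb R^n$, with $e_l=A_0a_l$. Choose a compact neighborhood $\mathcal V$ of $A_0$, made of injective maps $A$ such that $f_j(Aa_l/|Aa_l|)=\delta_{jl}$. Let $\mathcal B$ be the set of $f\in\mathcal E$ such that $Q_f\circ A$ is quadratic for some $A\in\mathcal V$. It is closed, because $\mathcal V$ is compact.

Fix $f\in\mathcal E$. If $f+\sum c_jf_j\in\mathcal B$, there are $A\in\mathcal V$ and a quadratic form $q$ on $\mathbb R^2$ such that

$$c_l=\frac{q(a_l)-Q_f(Aa_l)}{|Aa_l|^2},\qquad l=1,\dots,m .$$

So $c$ lies in a locally Lipschitz image of a subset of $\mathbb R^{2n+3}$, which has measure zero in $\mathbb R^m$. Hence $\mathcal B$ has empty interior. Countably many neighborhoods $\mathcal V$ cover all the maps $A_0$, and Baire's theorem concludes. ∎

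## 3. A periodic trajectory in dimension three.

**Theorem 1**

Let $n\ge3$ and $0<\varepsilon<2$. For every small $b>0$, there is an $\varepsilon$-round norm on $\mathbb R^n$, with no Euclidean plane, that has the following property. The curve and the point of $\mathbb C\times\mathbb R\subset\mathbb R^n$ defined by

$$y(t)=\big(e^{it}-be^{-3it},\ 2\sqrt b\cos2t\big),\qquad x_*=(0,1)$$

satisfy, for all $t$ and $h$,

$$\|y(t+h)-y(t)\|=2\big|\sin\tfrac h2+b\sin\tfrac{3h}2\big|,\qquad \|y(t)-x_*\|^2=1+(1+b)^2 . \tag{1}$$

Consequently, on $K=y(\mathbb R)\cup\{x_*\}$, the map defined by $F(y(t))=y'(t)$ and $F(x_*)=0$ is admissible and dissipative. It has a stationary point and a periodic trajectory, and it has no length function. ∎

The first identity prescribes the norm on a two-parameter family of directions, which has interior points in the sphere of $\mathbb R^3$. Two one-parameter families of chords are parallel to coordinate axes. We have to check that the prescriptions agree, and that they preserve convexity near these two axes.

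**Proof.**

a) *The chords.* We write the endpoints as $y(m\pm a)$ and set

$$u=\sin2m,\qquad w=-2\sqrt b\,\cos a,\qquad q=w^2-b .$$

Then $q\sin a=b\sin3a$, and

$$y(m+a)-y(m-a)=2\sin a\cdot v,\qquad v=\big(i(e^{im}+qe^{-3im}),\ 2wu\big). \tag{2}$$

Let $v_1,v_2,v_3$ be the real coordinates of $v$. Using $\cos4m=1-2u^2$ and $\sin6m=3u-4u^3$, we find

$$|v|^2=R^2,\qquad -2v_1v_2=\operatorname{Im}\,(e^{im}+qe^{-3im})^2=uM, \tag{3}$$

where

$$R=\sqrt{(1+q)^2+4bu^2},\qquad M=1-2q-q^2(3-4u^2).$$

For $x\in\mathbb R^3\setminus\{0\}$, we put $\alpha(x)=-2x_1x_2/|x|^2$ and $\beta(x)=x_3/|x|$. Thus $|\alpha|\le1$ and

$$\alpha(v)=\frac{uM}{R^2},\qquad \beta(v)=\tau\,\alpha(v)\quad\text{with}\quad\tau=\frac{2wR}{M}. \tag{4}$$

Our aim is to remove the term $4bu^2$ from $R^2$.

b) *Correction of the norm on the chords.* Regard $u,w,b$ as independent variables, with $q=w^2-b$. The map

$$\Lambda(u,w,b)=\big(uM/R^2,\ 2wR/M,\ b\big)$$

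is smooth near the segment $\Sigma=[-1,1]\times\{0\}\times\{0\}$. It fixes each point of $\Sigma$, and its Jacobian determinant equals $2$ there. So it is a diffeomorphism between two neighborhoods of $\Sigma$.

We can therefore choose a smooth function $H(\alpha,\tau,b)$, with compact support contained in $\{|\tau|<1/4\}$, such that

$$H\circ\Lambda=4R^2/M^2\quad\text{near }\Sigma. \tag{5}$$

Since $R$ and $M$ are even in $w$, we may replace $H$ by its even part in $\tau$. We define

$$G_b(\alpha,\beta)=\alpha^2H(\alpha,\beta/\alpha,b)\ \text{ if }\alpha\ne0,\qquad G_b(0,\beta)=0 .$$

This function vanishes for $|\beta|\ge|\alpha|/4$ and is smooth outside the origin. Its first derivatives are $O(|\alpha|)$. Its second derivatives are sums of derivatives of $H$ multiplied by polynomials in $\alpha$ and $\tau=\beta/\alpha$, so they are bounded. Hence $G_b$ has a Lipschitz gradient, uniformly in $b$.

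It follows that the even, homogeneous function

$$g_b(x)=|x|^2\,G_b(\alpha(x),\beta(x))$$

has a Lipschitz gradient, uniformly in $b$.

The chords have parameters $|u|\le1$ and $|w|\le2\sqrt b$. For small $b$, they all lie in the region where (5) holds and $|\tau|\le1/4$. So (3), (4) and (5) give

$$g_b(v)=4u^2,\qquad |\beta(v)|\le|\alpha(v)|/4\le1/4 . \tag{6}$$

This includes the case $u=0$, in which $\alpha(v)=\beta(v)=0$.

c) *Correction of the norm in the directions of $y(t)-x_*$.* We have $|y(t)|=1+b$, and so

$$|y(t)-x_*|^2=1+(1+b)^2-4\sqrt b\cos2t .$$

When $b\to0$, the number $\beta(y(t)-x_*)^2$ tends to $1/2$ uniformly. The polar angle of $e^{it}-be^{-3it}$ is $\theta_b(t)=t+\arg(1-be^{-4it})$. It tends to the identity with all its derivatives, and $\theta_b(t+\pi)=\theta_b(t)+\pi$. Hence the formula

$$k_b(\theta_b(t))=\frac{4\cos2t}{|y(t)-x_*|^2}$$

defines smooth $\pi$-periodic functions $k_b$, which remain bounded in $C^2$.

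Let $\chi$ be smooth, supported in $]1/4,3/4[$ and equal to one near $1/2$. We set

$$\tilde g_b(x)=|x|^2\,\chi(\beta(x)^2)\,k_b(\arg(x_1+ix_2)),\qquad Q_0=|\cdot|^2-b\,g_b+\sqrt b\,\tilde g_b .$$

For small $b$, the function $Q_0$ is the square of an $(\varepsilon/2)$-round norm.

On the vectors $y(t)-x_*$, the function $g_b$ vanishes, and $Q_0=1+(1+b)^2$. On the chords, $\tilde g_b$ vanishes by (6), and $Q_0(v)=R^2-4bu^2=(1+q)^2$. In view of (2), the norm $\sqrt{Q_0}$ satisfies (1). If $n>3$, we add to $Q_0$ the squares of the other coordinates.

d) *Absence of Euclidean planes.* Let $Z\subset\mathbb R^3$ be the closed symmetric cone generated by $K-K$. Let $\mathcal E$ be the space of even smooth functions on $S$ that vanish on $Z$. By Lemma 2.1, there is $f\in\mathcal E$ such that $\sqrt{Q_f}$ is an $\varepsilon$-round norm, all of whose Euclidean planes are contained in $Z$. This norm still satisfies (1).

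Let $\Pi$ be a plane contained in $Z$. Every nonzero vector of $Z$ satisfies either $|\beta|\le|\alpha|/4$ or $|\beta|\ge1/2$. The unit circle of $\Pi$ is connected and meets $\{\beta=0\}$, so the first alternative holds on all of it. Now $\Pi$ contains a nonzero vector with $x_1=0$ and another with $x_2=0$. For both we have $\alpha=0$, and therefore $x_3=0$. Hence $\Pi=\mathbb C\times\{0\}$.

Taking $a=\pi/2$ in (2), we see that the curve $m\mapsto i(e^{im}-be^{-3im})$ describes a sphere of the norm in this plane. The curve is invariant under a quarter turn, and its modulus is not constant. So it is not an ellipse, and $\Pi$ is not Euclidean.

e) For small $b$, the curve $y$ is smooth, closed and embedded. So $F$ is continuous and tangent to $K$. By (1), its flow preserves all distances on $K$, and thus $F$ is dissipative. The periodic trajectory has infinite length, and Proposition 1.2 b) excludes a length function. ∎

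## 4. Convergent trajectories of infinite length.

In the preceding example, $K$ is disconnected and dissipativity is not strict. Three more dimensions allow us to remove both features, and to make the norm $C^\infty$.

**Theorem 1**

Let $n\ge6$ and $0<\varepsilon\le1/2$. In $\mathbb C^3\subset\mathbb R^n$, consider the topological disc and the field

$$K=\{r(e^{it},e^{2it},e^{3it})\mid 0\le r\le1,\ t\in\mathbb R\},\qquad F(x)=Jx-|x|^2x,$$

where $J(z_1,z_2,z_3)=(iz_1,2iz_2,3iz_3)$. There is an $\varepsilon$-round norm, of class $C^\infty$ outside the origin and with no Euclidean plane, for which $F$ is strictly dissipative on $K$. The map $F$ is admissible, and every nonconstant trajectory converges to the stationary point $0$ with infinite length. There is no length function. ∎

**Proof.**

a) Let $Z$ be the closed symmetric cone generated by $K-K$. It is invariant under the group $\mathcal G=\{\pm e^{tJ}\}$, where $J$ is extended by zero to the other coordinates. If $z_k=re^{ikt}-r'e^{iks}$ with $r,r'\ge 0$, then

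$$|z_k|^2=(r-r')^2+4rr'\sin^2\tfrac{k(t-s)}2,\qquad z_3-(e^{it}+e^{is})z_2+e^{i(t+s)}z_1=0 .$$

So every $z\in Z$ satisfies

$$|z_2|\le2|z_1|,\qquad|z_3|\le3|z_1|,\qquad|z_1|\le2|z_2|+|z_3| .$$

In particular, a nonzero vector of $Z$ has at least two nonzero complex coordinates.

b) Let $\mathcal E$ be the space of even smooth functions on $S$ whose restriction to $Z\cap S$ is $\mathcal G$-invariant. We claim that every plane $\Pi$ is free. Only the case $\Pi\subset Z$ needs a proof.

Suppose that the orbit of some $e\in\Pi\cap S$ meets $\Pi$ in an infinite set. By analyticity, $e^{tJ}e\in\Pi$ for all $t$. But the three frequencies are distinct, so a) shows that this orbit spans at least four dimensions. This is impossible.

Hence $\Pi\cap S$ contains $2n+4$ points in distinct orbits. We separate these orbits by cutoff functions and average over $\mathcal G$. This proves the claim.

Lemma 2.1, with $Q_0=|\cdot|^2$, now gives an $\varepsilon$-round norm $\sqrt Q$ with no Euclidean plane. It is smooth outside the origin, and $Q$ is $\mathcal G$-invariant on $Z$.

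c) Let $x\ne y$ belong to $K$, and set $z=x-y$. By invariance, $\langle\nabla Q(z),Jz\rangle=0$. Moreover $|x|^2x-|y|^2y=Tz$, where $T$ is the mean of the matrices $|p|^2I+2pp^{\mathsf T}$ for $p\in[y,x]$. So $\mu I\le T\le3\mu I$ for some $\mu>0$. Since $|\nabla Q(z)-2z|\le\varepsilon|z|$, we obtain

$$U'(x,y)(F(x)-F(y))=-\langle\nabla Q(z),Tz\rangle\le-(2-3\varepsilon)\mu|z|^2<0 .$$

d) The trajectories are $x(t)=(1+2|x_0|^2t)^{-1/2}e^{tJ}x_0$. They remain in $K$, so $F$ is admissible. They satisfy $|x'|\ge|Jx|\ge|x|$, which is not integrable when $x_0\ne0$. Proposition 1.2 b) ends the proof. ∎

**Remark.** If a normed space contains a Euclidean plane, we identify this plane with $\mathbb C$. By c) and d), the field $iz-|z|^2z$ on its unit disc is admissible and strictly dissipative, has a stationary point, and has no length function. ∎

## 5. Decay of the velocity in the absence of helices.

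We turn to the positive results. Let $u$ and $w$ be nonzero vectors whose directions $\hat u=u/\|u\|$ and $\hat w=w/\|w\|$ satisfy $\|\hat u-\hat w\|\le1/2$. Writing $w=\|w\|\hat u+\|w\|(\hat w-\hat u)$, we get

$$\|u+w\|\ge\|u\|+\tfrac12\|w\|, \tag{1}$$

$$\|u-w\|\le\|u\|-\tfrac12\|w\|\qquad\text{if }\|w\|\le\|u\|. \tag{2}$$

By comparison of volumes, the unit sphere of any norm on $\mathbb R^n$ can be partitioned into $N=9^n$ sets of diameter at most $1/2$. This divides the nonzero vectors into $N$ *classes*, according to their directions. We put $0$ in the first class, so that (1) holds for any two vectors of the same class. For related uses of nearly aligned vectors, see Le Donne, Rajala and Walsberg [1] and Zolotov [1].

We say that a norm is *$c$-close* to $\|\cdot\|$ if their ratio lies between $1-c$ and $1+c$.

**Lemma 1**

Assume that $X$ contains no bounded helix. There exists $c\in\,]0,1[$ such that the following holds for the norm of $X$, and for every norm $c$-close to it. If a nonexpansive curve $x$ is $1$-Lipschitz, and is differentiable at some $T>0$ with $\|x'(T)\|\ge1/4$, then

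$$\|x(T)-x(0)\|\ge cT .\qquad ∎$$

A curve can have a short chord because it oscillates slightly at very many scales. The proof shows that, for a nonexpansive curve, a single scale must be responsible.

**Proof.** Suppose the contrary. There are norms $\|\cdot\|_k\to\|\cdot\|$, and curves $x_k$ and times $T_k$ as in the statement, such that the functions

$$\psi_k(h)=\|x_k(T_k-h)-x_k(T_k)\|_k$$

satisfy $\psi_k(T_k)/T_k\to0$.

a) *Choice of a scale.* Set $\delta_i=2^{-i-2}$ for $i\ge1$. The quotient $\psi_k(h)/h$ has a limit at least equal to $1/4$ when $h\to0$. So, for fixed $i$ and large $k$, there is a first $h_{k,i}\in\,]0,T_k]$ at which it equals $\delta_i$, and it is larger before. These numbers increase strictly with $i$. We put

$$u_{k,i}=x_k(T_k-h_{k,i})-x_k(T_k).$$

We claim that

$$\text{if } i<j \text{ and } u_{k,i},\,u_{k,j}\text{ are in the same class, then }\|u_{k,j}\|_k<\|u_{k,i}\|_k . \tag{3}$$

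Otherwise, dropping the index $k$, nonexpansiveness and (2) would give

$$\psi(h_j-h_i)\le\|u_j-u_i\|\le\delta_jh_j-\tfrac12\delta_ih_i\le\delta_j(h_j-h_i).$$

This contradicts the definition of $h_j$.

After a diagonal extraction, the number of the class of $u_{k,i}$ is eventually independent of $k$, for each $i$. Consider the indices $i$ at which a class number appears for the first time. There are at most $N$ of them. After a further extraction, the same index $i_0$ maximizes $\|u_{k,i}\|_k$ among them for all $k$. By (3), for every $i$,

$$\delta_ih_{k,i}\le\delta_{i_0}h_{k,i_0}\qquad\text{for large }k. \tag{4}$$

b) *Passage to the limit.* We extend $x_k$ by a constant to negative times, and we set

$$\ell_k=h_{k,i_0},\qquad y_k(t)=\frac{x_k(T_k+\ell_kt)-x_k(T_k)}{\ell_k}.$$

By Ascoli's theorem and (4), we may assume that $y_k$ converges locally uniformly to a Lipschitz function $y$, and that each ratio $h_{k,i}/\ell_k$ has a finite limit $H_i$. The sequence $H_i$ is nondecreasing, and

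$$y(0)=0,\qquad H_{i_0}=1,\qquad\|y(-H_i)\|=\delta_iH_i\le\delta_{i_0}. \tag{5}$$

Let $H=\sup H_i$. On $]-H,\infty[$, the curve $y$ is not constant, and the functions

$$h\mapsto\|y(t+h)-y(s+h)\|,\qquad h\ge0, \tag{6}$$

are nonincreasing.

If $H<\infty$, then (5) gives $y(-H)=y(0)$. So $y$ has period $H$ on $[-H,\infty[$. The functions (6) are then periodic and monotone, hence constant. The periodic extension of $y$ is a bounded helix, which is excluded.

c) Suppose that $H=\infty$. By (5), we can choose indices $i_m$ such that $y(-H_{i_m})$ converges and $P_m=H_{i_{m+1}}-H_{i_m}\to\infty$. For fixed $t$ and large $m$,

$$\|y(t+P_m)-y(t)\|\le\|y(-H_{i_m})-y(-H_{i_{m+1}})\|\to0 .$$

So each function (6) tends to its initial value along $P_m$, and is constant. Therefore $\|y(t)-y(s)\|=\varphi(t-s)$, with $\varphi(t)=\|y(t)\|$.

It remains to show that $y$ is bounded. This is a phenomenon discovered by Całka [1], and here it follows from (2). Suppose that $\varphi(s_m)\to\infty$ and that the directions of $y(s_m)$ converge to $e$. Fix $a$ among the $s_m$ such that $y(a)\neq0$ and its direction is at distance less than $1/2$ from $e$.

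Let $r$ be a positive integer. The vectors $y(s_m-ja)$, for $0\le j<r$, lie within $r\varphi(a)$ of $y(s_m)$. So (2) applies for large $m$ and gives

$$\varphi(s_m-(j+1)a)=\|y(s_m-ja)-y(a)\|\le\varphi(s_m-ja)-\tfrac12\varphi(a).$$

Summing, we find $\varphi(ra)\ge\varphi(s_m)-\varphi(s_m-ra)\ge r\varphi(a)/2$. Since $\varphi$ is even and Lipschitz, it tends to infinity at infinity. This contradicts (5).

Thus $y$ is a bounded helix, which is again excluded. ∎

Let $x$ be a nonexpansive curve, and let $E$ be the set of positive times at which it is differentiable. The function $\|x'\|$ is nonincreasing on $E$. We set

$$\sigma(t)=\sup\{\|x'(r)\|\mid r\in E,\ r>t\},\qquad\Delta(s,t)=\operatorname{diam}x([s,t]).$$

The function $\sigma$ is nonincreasing, right-continuous, and finite for $t>0$.

**Proposition 1**

Take a norm as in Lemma 1 and an integer $A\ge1/c$. Every nonexpansive curve satisfies, for $0\le s<t$,

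$$\Delta(s,t)\le12A\,\|x(t)-x(s)\|,\qquad (t-s)\,\sigma(t)\le12A^2\,\|x(t)-x(s)\| .\qquad ∎ \tag{7}$$

**Proof.**

a) We first prove that

$$(t-s)\,\sigma(t)\le A\,\Delta(s,t). \tag{8}$$

We may take $s=0$. Let $\mu$ be the supremum of $r\|x'(r)\|$ on $E\,\cap\,]0,t]$. Then $t\sigma(t)\le\mu\le\int_0^t\|x'\|<\infty$, and we may assume that $\mu>0$.

Choose $a\in E\,\cap\,]0,t]$ with $a\|x'(a)\|\ge\mu/2$. Then $\|x'\|\le4\|x'(a)\|$ on $E\cap[a/2,\infty[$. We apply Lemma 1 to the curve $x(a/2+\cdot)/(4\|x'(a)\|)$, with $T=a/2$. This yields

$$\|x(a)-x(a/2)\|\ge2ca\|x'(a)\|\ge c\mu,$$

and (8) follows.

b) Put $T=t-s$, $d=\|x(t)-x(s)\|$, $\Delta=\Delta(s,t)$ and $m=2A$. We have $\|x(r+T)-x(r)\|\le d$ for all $r\ge s$. Consequently

$$\Delta(s,s+mT)\le\Delta+2md,\qquad \Delta\le2md+\Delta(s+mT,t+mT).$$

By (8), applied on $[s,s+mT]$,

$$\Delta\le2md+T\sigma(s+mT)\le2md+\frac Am(\Delta+2md)=6Ad+\frac\Delta2 .$$

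This is the first inequality of (7). Together with (8), it gives the second. ∎

## 6. Finite length and existence of Liapunov functions.

The next lemma is a finite form of the rectifiability of roughly self-contracted curves (Durand-Cartagena and Tyson [1]). We give a short proof, based on the weighted sums of Zolotov [1].

**Lemma 1**

There are constants $\lambda\in\,]0,1/2[$ and $B$, depending only on $n$, with the following property. For any norm on $\mathbb R^n$, if the points $z_0,\dots,z_J$ satisfy

$$\|z_a-z_b\|\le\|z_a-z_c\|+\lambda\|z_b-z_c\|\qquad\text{whenever }a\le b\le c, \tag{1}$$

then $\sum\|z_{j+1}-z_j\|\le B\operatorname{diam}\{z_0,\dots,z_J\}$. ∎

**Proof.** Set $L=2^N+1$, $\lambda=1/(4L)$ and $\rho=1/(16L^2)$. With a list of indices $k_1\le\dots\le k_L$ we associate the points $p_j=z_{k_j}$ and the sum

$$\Theta=\sum_{i<j}\rho^j\|p_i-p_j\| .$$

a) Suppose that $a<b<c$ satisfy

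$$\|p_c-p_a\|\ge\|p_b-p_a\|+d/2,\qquad\text{where } d=\|p_c-p_b\| . \tag{2}$$

We claim that $\Theta$ does not decrease when $k_b,\dots,k_{c-1}$ are all replaced by $k_c$.

For $b\le j<c$, condition (1) gives $\|p_j-p_c\|\le\|p_j-p_b\|+d\le2d+\lambda\|p_j-p_c\|$. So no point moves by more than $4d$.

The terms of $\Theta$ with $j<b$ are unchanged. By (1) and (2), the terms with $j=b$ gain in total at least $\rho^b(d/2-L\lambda d)=\rho^bd/4$. The other terms lose at most $(L^2/2)\,\rho^{b+1}\,8d=\rho^bd/4$. This proves the claim.

b) Every list contains a triple satisfying (2). Indeed, let $C_j$ be the set of classes of the vectors $p_j-p_i$ with $i<j$. Since $L>2^N$, we have $C_b=C_c$ for some $b<c$. So $p_c-p_b$ is in the same class as some $p_b-p_a$ with $a<b$, and inequality (5.1) applies.

c) Let $\Theta_k$ be the maximum of $\Theta$ over the lists with $k_L=k$. Take a maximizing list with the largest sum of indices. We claim that $k_{L-1}=k$.

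By a) and b), its indices cannot all be distinct. If $k_{L-1}<k_L$, there is then some $j$ with $k_j=k_{j+1}<k_{j+2}$. The triple $(j,j+1,j+2)$ satisfies (2), and a) again contradicts the choice of the list.

For $k<J$, we now replace $k_L$ by $k+1$. Since $k_{L-1}=k$, condition (1) gives

$$\Theta_{k+1}\ge\Theta_k+\rho^L(1-L\lambda)\|z_{k+1}-z_k\| .$$

Finally, $\Theta_J$ is at most $\rho L^2/2$ times the diameter. So we may take $B=\rho^{-L}$. ∎

**Theorem 1**

For a finite-dimensional normed space $X$, the following are equivalent.

i) $X$ contains no bounded helix.

ii) Every bounded trajectory of every dissipative map has finite length.

iii) There is a constant $C$ such that every trajectory of every dissipative map satisfies

$$\forall\, 0\le s<t,\qquad\int_s^t\|x'(\tau)\|\,d\tau\le C\,\|x(t)-x(s)\| . \tag{3}$$

When they hold, (3) holds with a common constant for all norms close enough to that of $X$. ∎

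**Proof.** Clearly iii) implies ii). By Proposition 1.1, a bounded helix is a bounded trajectory of infinite length, so ii) implies i).

Assume i), and take any norm as in Lemma 5.1. Set $A'=12A^2$ and $\eta=\lambda/A'$. By continuity, it suffices to treat $s>0$.

a) We define $t_0=s$. As long as $t_j<t$ and $\sigma(t_j)>0$, we let $t_{j+1}$ be the first time $r\le t$ at which $\sigma(r)\le\eta\sigma(t_j)$, or $t$ if there is no such time. By right-continuity, $t_{j+1}>t_j$. If this sequence does not reach $t$, then $\sigma$ vanishes at its last term or at its limit, and $x$ is constant from there on.

For $t_j<r<t_{j+1}$ we have $\sigma(t_j)\le\sigma(r)/\eta$. So Proposition 5.1 gives

$$\int_{t_j}^r\|x'\|\le\frac{(r-t_j)\,\sigma(r)}\eta\le\frac{A'}\eta\,\|x(r)-x(t_j)\| . \tag{4}$$

The inequality between the outer terms extends to $r=t_{j+1}$.

b) Let $i<j<l$ with $t_l<t$. Then $\sigma(t_l)\le\eta\sigma(t_j)$. By nonexpansiveness and Proposition 5.1,

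$$\begin{aligned}\|x(t_l)-x(t_j)\|&\le\|x(t_l+t_j-t_i)-x(t_j)\|+(t_j-t_i)\,\sigma(t_l)\\&\le\|x(t_l)-x(t_i)\|+\lambda\|x(t_j)-x(t_i)\| .\end{aligned}$$

So every finite initial part of the points $x(t_j)$ with $t_j<t$, read backwards, satisfies (1). We apply Lemma 1 and allow for a last step ending at $t$:

$$\sum_j\|x(t_{j+1})-x(t_j)\|\le(B+1)\,\Delta(s,t).$$

With (4) and Proposition 5.1, this proves (3) for $C=12A(B+1)A'/\eta$. ∎

**Corollary 1**

Assume that $X$ contains no bounded helix. Let $F$ be admissible and dissipative on a nonempty closed set $K$.

a) If $F$ has a stationary point, then $V_F$ is a length function and

$$\forall x_0\in K,\qquad V_F(x_0)\le2C\,d\big(x_0,F^{-1}(0)\big).$$

Every trajectory then converges to a stationary point.

b) If $K$ is compact, convex or not, then $F$ has a stationary point. ∎

**Proof.** If $x_*$ is stationary, Proposition 1.1 gives $\|x(t)-x_0\|\le2\|x_0-x_*\|$. So (3) yields the bound on $V_F$, and Proposition 1.2 a) applies.

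In both cases the trajectories are bounded, so they have finite length and converge. The limit of a convergent trajectory of an upper semicontinuous map with compact convex values is stationary (Aubin [1], Theorem 12.2). ∎

## 7. The two-dimensional case.

We show that the dimension in Theorem 3.1 cannot be lowered, even with a norm that is neither smooth nor strictly convex.

**Theorem 1**

A normed plane that contains a bounded helix is Euclidean. ∎

**Proof.**

a) Let $y$ be the helix, $\varphi$ its profile and $\Omega$ its closed convex hull. The diameter of $\Omega$ is $\sup\varphi$, and each $y(t)$ is at this distance from some point of $\Omega$. An interior point cannot have this property. So $y$ lies in $\partial\Omega$, which is a segment or a Jordan curve.

The zeros of $\varphi$ form a proper closed subgroup of $\mathbb R$. So $y$ is locally injective, and it moves monotonically along $\partial\Omega$. It has no limit at infinity. Therefore $\Omega$ has interior points, and $y$ is periodic. It describes $\partial\Omega$ once, at constant speed, during its least period $P$.

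b) Fix a unit vector $e$ and a linear form $\eta\ne0$ with $\eta(e)=0$. Let $I$ be the interior of $\eta(\Omega)$. For $c\in I$, the line $\{\eta=c\}$ meets $\partial\Omega$ in two points $y(s(c))$ and $y(t(c))$. We choose the parameters continuously, with $s<t<s+P$ and $\eta\circ y<c$ on $]s,t[$. Replacing $e$ by $-e$ if necessary, we may assume that $y(t)-y(s)$ is a positive multiple of $e$.

The function $t(c)$ increases and $s(c)$ decreases. Both are locally Lipschitz, because the two arcs are the graphs of a convex and a concave function over $I$, and $y$ has constant speed.

The Lipschitz function $\eta\circ y$ maps null sets to null sets. So, for almost every $c$, the functions $s$ and $t$ are differentiable at $c$, and $y$ is differentiable at $s(c)$ and $t(c)$. Differentiating $\eta(y(t))=\eta(y(s))=c$, we find

$$\eta(y'(t))>0>\eta(y'(s)). \tag{1}$$

Let $\xi$ be a linear form of norm one with $\xi(e)=1$. The function $r\mapsto\xi(y(t+r)-y(s+r))$ is at most $\varphi(t-s)$, with equality at $r=0$. Hence $\xi(y'(t)-y'(s))=0$.

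By (1), the vector $y'(t)-y'(s)$ is independent of $e$. So $\xi$ is uniquely determined, and the norm is differentiable at $e$. Differentiating $\|y(t)-y(s)\|=\varphi(t-s)$ with respect to $t$, we obtain, for almost every $c$,

$$\xi(y'(t))=\xi(y'(s))=\varphi'(t-s). \tag{2}$$

c) For all but countably many $e$, the curve $\partial\Omega$ contains no segment parallel to $e$. Then $t(c)-s(c)$ increases from $0$ to $P$, and (2) gives

$$\int_0^P\xi(y'(r))^2\,dr=\int_I\varphi'(t-s)^2\,\big(t'(c)-s'(c)\big)\,dc=\int_0^P\varphi'(h)^2\,dh .$$

The last integral is positive and does not depend on $\xi$. By b), the norm is differentiable at every unit vector, so the map $e\mapsto\xi$ is continuous and onto the dual unit sphere. The identity therefore holds on that whole sphere.

Its left-hand side is a quadratic form in $\xi$. Hence the dual norm is Euclidean, and so is the norm. ∎

## 8. Polyhedral norms, polynomial norms and the functions $U_p$.

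The first statement below also follows from the finiteness of limit sets of nonexpansive maps for polyhedral norms (see Nussbaum [1]). We give a direct proof.

**Proposition 1**

A polyhedral norm admits no bounded helix. Consequently, the norms on $\mathbb R^n$ that satisfy the conditions of Theorem 6.1 form an open dense set. ∎

**Proof.** Let the norm be the maximum of $m$ linear forms, and let $y$ be a bounded helix. Fix $h$ and $\delta_0>0$. Among the vectors $y(h+j\delta_0)-y(j\delta_0)$, for $0\le j\le m$, two have their norm given by the same form $\xi$. Call the corresponding times $r$ and $r+\delta$, so that $0<\delta\le m\delta_0$. Then

$$2\varphi(h)=\xi\big(y(h+r+\delta)-y(r)\big)+\xi\big(y(h+r)-y(r+\delta)\big)\le\varphi(h+\delta)+\varphi(h-\delta).$$

Thus, for $\varepsilon>0$, no sum of $\varphi(h)+\varepsilon h^2$ and an affine function has a local maximum. It follows that $\varphi$ is convex. Being bounded, it is constant, which is impossible.

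The polyhedral norms are dense, and openness is part of Theorem 6.1. ∎

**Proposition 2**

Let $1\le p<\infty$, where $p$ is not an even integer. Then the $\ell_p$ norm on $\mathbb R^n$ admits no bounded helix. ∎

**Proof.** Let $y$ be a bounded helix, and set $\Phi=\varphi^p$. Let $E$ be the set of points where $y$ is differentiable.

We say that a function $k(a,b)$ has *rank* at most $R$ if the functions $k(\cdot,b)$ span a space of dimension at most $R$. This amounts to the vanishing of determinants of order $R+1$, so it is preserved under pointwise limits.

a) For $t,s\in E$, let $I(t,s)=\{i\mid y_i(t)=y_i(s)\}$ and

$$k_{t,s}(a,b)=\sum_{i\in I(t,s)}|a\,y_i'(t)-b\,y_i'(s)|^p .$$

We expand the identity

$$\Phi(t-s+\varepsilon(a-b))=\sum_i|y_i(t+\varepsilon a)-y_i(s+\varepsilon b)|^p$$

when $\varepsilon\to0+$. The terms with $i\in I(t,s)$ contribute $\varepsilon^pk_{t,s}(a,b)+o(\varepsilon^p)$.

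In each other term, we replace $|\cdot|^p$ by its Taylor polynomial of degree $\lfloor p\rfloor$ at the nonzero point $y_i(t)-y_i(s)$. The error is $o(\varepsilon^p)$. The resulting function of $(a,b)$ is a polynomial of degree at most $\lfloor p\rfloor$ in $y_i(t+\varepsilon a)$, so its rank is at most $\lfloor p\rfloor+1$.

The left-hand side depends on $t$ and $s$ only through $t-s$. We subtract two such expansions, divide by $\varepsilon^p$ and let $\varepsilon\to0$. This shows that $k_{t,s}-k_{t',s'}$ has finite rank whenever $t-s=t'-s'$.

b) For $\gamma\ne0$, let $\mu_{t,s}(\gamma)$ be the sum of the numbers $|y_i'(t)|^p$ over the indices $i\in I(t,s)$ such that $y_i'(s)=\gamma y_i'(t)\ne0$. It is the coefficient of $|a-\gamma b|^p$ in $k_{t,s}$. We claim that

$$\mu_{t,s}(\gamma)=\mu_{t',s'}(\gamma)\qquad\text{whenever } t-s=t'-s' . \tag{1}$$

Since $p$ is not even, $|\cdot|^p$ is not $C^\infty$ at zero. If (1) failed, then for every $b\neq0$ the function $(k_{t,s}-k_{t',s'})(\cdot,b)$ would be singular at $a=\gamma b$. But all these functions are combinations of finitely many of them, and each has finitely many singular points. This proves (1).

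c) Some coordinate $y_i$ is not monotone, since otherwise $y$ would converge. So all the levels in some interval are crossed by $y_i$ both upward and downward. The images under $y_i$ of $\mathbb R\setminus E$ and of $\{y_i'=0\}$ are null sets. Choosing a level outside them, we find $t,s\in E$ with $y_i(t)=y_i(s)$ and $y_i'(t)>0>y_i'(s)$. Thus $\mu_{t,s}(\gamma)>0$ for some $\gamma<0$.

Set $h=t-s$. By (1), $\mu_{r+h,r}(\gamma)>0$ for almost every $r$. So almost every $r$ is a zero, with nonzero derivative, of one of the functions $y_j(\cdot+h)-y_j(\cdot)$. Such zeros are isolated zeros of the function concerned, so there are only countably many. This is a contradiction. ∎

**Proposition 3**

Assume that $\|x\|^d=P(x)$, where $P$ is a homogeneous polynomial of even degree $d$. If $X$ contains a bounded helix, it contains a Euclidean plane. ∎

**Proof.**

a) *Reduction to a periodic curve.* Let $\Phi=\varphi^d$. Its translates $t\mapsto P(y(t)-y(s))$ lie in the finite-dimensional space spanned by the monomials of degree at most $d$ in $y(t)$. A continuous function whose translates span a finite-dimensional space is an exponential polynomial. Since $\Phi$ is bounded, it is a finite sum $\sum a_\omega e^{i\omega t}$ with real frequencies.

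Let $\gamma(t)=(e^{i\omega t})_\omega$. The closure $G$ of $\gamma(\mathbb R)$ is a torus. Setting $\Psi(g)=\sum a_\omega g_\omega$, we have

$$\|y(t)-y(s)\|^d=\Psi\big(\gamma(t)\gamma(s)^{-1}\big).$$

Since $\Psi$ is continuous and vanishes at the identity, the map $\gamma(t)\mapsto y(t)$ is well defined and uniformly continuous. It extends to $G$, and the identity persists.

The zeros of $\Psi$ form a proper subgroup of $G$. So they do not contain all the circle factors of $G$. Restricting to a suitable circle, we obtain a nonconstant $2\pi$-periodic curve, again denoted by $y$, with

$$P(y(t)-y(s))=Q(e^{i(t-s)}). \tag{2}$$

Here $Q$ is a nonconstant Laurent polynomial. Its coefficients are real and $Q(w)=Q(1/w)$, so it is unbounded at infinity.

b) *Continuation to complex times.* Let $\mathcal I\subset\mathbb C[Y_1,\dots,Y_n,w]$ be the ideal of polynomials that vanish at all the points $(y(t),e^{it})$. It contains no nonzero polynomial in $w$ alone, so it generates a proper ideal of $\mathbb C(w)[Y]$. By the Nullstellensatz, it has a zero over the algebraic closure of $\mathbb C(w)$.

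By Puiseux's theorem, there are then an integer $r\ge1$ and a $\mathbb C^n$-valued function $z(\zeta)$, meromorphic near $\zeta=\infty$, such that every element of $\mathcal I$ vanishes at $(z(\zeta),\zeta^r)$.

For fixed $s$, identity (2), multiplied by a power of $w=e^{it}$, provides an element of $\mathcal I$. Hence

$$P(z(\zeta)-y(s))=Q(\zeta^re^{-is}).$$

Taking conjugates and using the evenness of $P$, we get $P(y(s)-\overline{z(\zeta)})=Q(e^{is}\bar\zeta^{\,r})$. For fixed $\zeta$, this provides another element of $\mathcal I$. Therefore

$$P\big(z(\zeta)-\overline{z(\zeta)}\big)=Q(|\zeta|^{2r}). \tag{3}$$

c) The right-hand side of (3) is unbounded. So $z(\zeta)=c\,\zeta^m+O(|\zeta|^{m-1})$, with $m\ge1$ and $c\in\mathbb C^n\setminus\{0\}$.

We divide (3) by $|\zeta|^{md}$ and let $\zeta\to\infty$ along rays. We find that $\|\operatorname{Im}(ce^{i\theta})\|$ is independent of $\theta$, and it is not zero. Hence $\operatorname{Re}c$ and $\operatorname{Im}c$ span a Euclidean plane. ∎

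**Theorem 1**

Assume that $X$ has dimension two, or that its norm is polyhedral, polynomial in the sense of Proposition 3, or an $\ell_p$ norm with $1\le p\le\infty$. The following are equivalent.

i) $X$ contains no Euclidean plane.

ii) Estimate (6.3) holds, with a common constant, for all trajectories of all dissipative maps.

iii) Every admissible dissipative map with a stationary point has a length function.

For the $\ell_p$ norm on $\mathbb R^n$, these properties hold if and only if $p\notin\{2,4,\dots,2n-2\}$. ∎

**Proof.** By Theorem 7.1 and Propositions 1 to 3, condition i) excludes bounded helices. So i) implies ii) by Theorem 6.1, and ii) implies iii) by Corollary 6.1. The Remark of Section 4 shows that iii) implies i).

If $p=\infty$ or $p$ is not an even integer, there is no bounded helix, and hence no Euclidean plane. For $p=2k$, it is known that a Euclidean plane exists if and only if $n\ge k+1$ (Lyubich and Vaserstein [1]). We recall the argument.

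A Euclidean plane amounts to a nonzero vector $c\in\mathbb C^n$ such that $\sum_j(\operatorname{Im}c_je^{i\theta})^{2k}$ is constant. For the nonzero coordinates, set $\omega_j=c_j/\bar c_j$. By expansion in Fourier series, the condition reads

$$\sum_j|c_j|^{2k}\omega_j^{\,l}=0\qquad\text{for } l=1,\dots,k . \tag{4}$$

If $n\ge k+1$, we satisfy (4) with $c_j=e^{i\pi j/(k+1)}$ for $1\le j\le k+1$, the other coordinates being zero.

If $n\le k$, the polynomial $R(w)=\prod_j(1-w/\omega_j)$ has degree at most $k$ and constant term one. Then (4) would give

$$0=\sum_j|c_j|^{2k}R(\omega_j)=\sum_j|c_j|^{2k},$$

which is impossible. ∎

By Theorem 3.1, condition i) implies neither ii) nor iii) for general norms, in any dimension $n\ge3$.
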